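# Exact Strong Laws in the Sup Norm for the Local U-statistic Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We obtain an almost sure expansion for the sup norm of the local U-statistic process, the centered Frees estimator of the density of $g(X_1,\dots,X_m)$. It is uniform over bandwidths between $c_0n^{-r}\log n$ and $o(1)$, where $2\le r\le m$. We assume the VC and Donsker conditions of Giné and Mason, and a square integrable bound on the conditional density of $g$ given $r-1$ of its arguments. For $r=2$ this bound is one of their conditions. It follows that the compact law of the iterated logarithm holds when $n^{r-1}h_n\log\log n/\log n\to\infty$. This condition is also necessary if the conditional law of $g$ given $r$ arguments has atoms, in particular if $r=m$. For symmetric $g$ and $r=m$ we find, with exact constants, the cluster set at this threshold, a law of the logarithm below it, and an Erdős–Rényi law for bandwidths of order $n^{-m}\log n$.

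Short title: Strong laws for the local U-statistic process

AMS Subject Classifications: 60F15, 60F10, 62G07.

Keywords: U-statistics, law of the iterated logarithm, law of the logarithm, Erdős–Rényi law, kernel density estimation

## 1 Introduction and statements of results

Let $X,X_i$, $i\in\mathbf N$, be i.i.d. with law $P$ on $(S,\mathcal S)$. Let $g:S^m\to\mathbf R^d$ be measurable, and suppose that $g(X_1,\dots,X_m)$ has a density $f_g$. Write $I_n^k$ for the set of $k$-tuples of distinct integers in $\{1,\dots,n\}$, and $X_{\mathbf i}=(X_{i_1},\dots,X_{i_k})$. Given a kernel $K$, put $K_h=h^{-1}K(\cdot/h^{1/d})$. The *local U-statistic* and the *local U-statistic process* are

$$U_n(t,h)=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I_n^m}K_h(t-g(X_{\mathbf i})),\qquad u_n(t,h)=\sqrt n\,\{U_n(t,h)-EU_n(t,h)\}.$$

We study $\|u_n(\cdot,h)\|_\infty=\sup_{t\in\mathbf R^d}|u_n(t,h)|$.

For $m=1$, $U_n$ is the ordinary kernel density estimator. Under regularity conditions it obeys a law of the logarithm (Giné and Guillou (2002), Mason (2004)). At bandwidths of order $n^{-1}\log n$, laws of Erdős–Rényi type take over (see Mason, Shorack and Wellner (1983) for the uniform empirical process). For $m\ge2$, which we assume from now on, Frees (1994) showed that $U_n$ can converge at the rate $n^{-1/2}$. Giné and Mason (2007a, 2007b) proved the corresponding central limit theorems and laws of the iterated logarithm [LIL]. Their setting for the sup norm is the following.

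**(CD)** For each $i\le m$, given $X_i=x$, the variable $g(X_1,\dots,X_m)$ has a density $f_i(t,x)$, jointly measurable in $(t,x)$.

**(KV)** $K$ is bounded and integrable, $\int K=1$, and $\mathcal K=\{K(t-\gamma\,\cdot):\gamma\ge1,\ t\in\mathbf R^d\}$ is pointwise measurable and of VC type for a bounded envelope. Thus its $L_2(Q)$ covering numbers are bounded by a polynomial in the inverse radius, uniformly in the probability measure $Q$.

**(PD)** $f_g$ is bounded. For each $i$, the class $\{f_i(t,\cdot):t\in\mathbf R^d\}$ is $P$-separable and $P$-Donsker, $E\sup_tf_i^2(t,X)<\infty$, and $\operatorname{Var}(f_i(t,X)-f_i(t',X))\to0$ uniformly as $|t-t'|\to0$.

Let $P_n$ be the empirical measure, and set

$$\alpha_n(t)=\sqrt n(P_n-P)\sum_{i=1}^mf_i(t,\cdot),\qquad \sigma_g^2(t)=\operatorname{Var}\sum_{i=1}^mf_i(t,X),\qquad \ell_n=\sqrt{2\log\log n}.$$

Under (PD), the sequence $\alpha_n/\ell_n$ is a.s. relatively compact in the sup norm, and its set of limit points is the compact convex set

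$$\mathcal H=\Big\{t\mapsto\operatorname{Cov}\Big(\sum_{i}f_i(t,X),\xi(X)\Big):E\xi^2(X)\le1\Big\}.\tag{1.1}$$

This follows from Theorem 9 of Ledoux and Talagrand (1989); see Section 3.2 of Giné and Mason (2007b).

**Definition 1** *Let $0<a_n\le b_n\to0$ and assume (CD) and (PD). The processes $u_n$ satisfy the compact LIL uniformly on $[a_n,b_n]$ if*

$$\sup_{a_n\le h\le b_n}\|u_n(\cdot,h)-\alpha_n\|_\infty=o(\ell_n)\quad a.s.$$

*They satisfy the bounded LIL uniformly on $[a_n,b_n]$ if $\sup_{a_n\le h\le b_n}\|u_n(\cdot,h)\|_\infty=O(\ell_n)$ a.s.*

Theorem 1 of Giné and Mason (2007b) gives the compact LIL on $[ah_n,bh_n]$ when $h_n\to0$, $h_{2n}\asymp h_n$, and a condition equivalent to

$$nh_n\log\log n/(\log n)^2\to\infty\tag{1.2}$$

holds. Their proof bounds the nonlinear part of $u_n$ by the inequality of Major (2006), and (1.2) makes that bound negligible.

Our aim is to evaluate the nonlinear part together with its interaction with $\alpha_n$. This locates the bandwidth at which the LIL fails, and shows what replaces it.

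### 1.1 Main results

For $x\in S^k$, $0\le k\le m$, let $\mu_x$ be the law of $g$ evaluated at a uniformly random rearrangement of $(x_1,\dots,x_k,X_{k+1},\dots,X_m)$. Write $|A|$ for the Lebesgue measure of a Borel set $A\subset\mathbf R^d$. We fix an integer $2\le r\le m$ for which the following holds.

**(CD$_r$)** There is a symmetric $F:S^{r-1}\to[0,\infty]$ with $P^{r-1}F^2<\infty$ such that $\mu_x$ has a density bounded by $F(x)$ whenever $F(x)<\infty$.

Conditions (CD) and (PD) imply (CD$_2$), so *for $r=2$ there is no new assumption*. A larger $r$, when available, gives access to smaller bandwidths.

Put $\chi(y)=e^y-1-y$ and

$$G_{t,h}(x)=\int K\Big(\frac{t-y}{h^{1/d}}\Big)\mu_x(dy),\quad x\in S^r,\qquad c_{n,h}=\frac{\sqrt n\binom mr}{\binom nrh},\qquad \beta_{n,h}=\sqrt{\frac{2\log(1/h)}{n^{r-1}h}}.$$

For bounded $G:S^r\to\mathbf R$, $z\ge0$ and bounded $w:\mathbf R^d\to\mathbf R$, define

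$$q_n(G,z)=\inf_{\lambda>0}\frac1\lambda\Big\{z+\binom nrP^r\chi(\lambda G)\Big\},$$

$$\Gamma_{n,h}(w)=\max_{\pm}\ \sup_{A:\,h\le|A|\le1}\ \inf_{t\in A}\Big\{\pm w(t)+c_{n,h}\,q_n\big(\pm G_{t,h},\log(|A|/h)\big)\Big\}.\tag{1.3}$$

The functional $\Gamma_{n,h}$ is nonrandom. To interpret it, consider a centered compound Poisson sum with, on average, $\binom nr$ independent summands $G$. Its Chernoff bound equals $e^{-z}$ at the level $q_n(G,z)$. The choice of $z$ in (1.3) reflects that $A$ has room for about $|A|/h$ windows.

**Theorem 1** *Assume (CD), (KV), (PD) and (CD$_r$). Let $c_0>0$ and $b_n\to0$. Then, almost surely, uniformly in $c_0n^{-r}\log n\le h\le b_n$,*

$$\|u_n(\cdot,h)\|_\infty=\Gamma_{n,h}(\alpha_n)+o(\ell_n+\beta_{n,h}),$$

$$\|u_n(\cdot,h)-\alpha_n\|_\infty=\Gamma_{n,h}(0)+o(\ell_n+\beta_{n,h}).$$

Given $X_1,\dots,X_r$, let $Y,Y'$ be conditionally independent with law $\mu_{(X_1,\dots,X_r)}$. The measure $A\mapsto\Pr\{Y=Y'\in A\}$ has a density $p\le f_g$. Set

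$$v(t)=r!\binom mr^2\|K\|_2^2\,p(t).$$

If $r=m$, then $p\ge f_g/m!$ a.e. If in addition $g$ is symmetric, then $Y=Y'$ and $v=m!\,\|K\|_2^2f_g$.

**Theorem 2** *Assume (CD), (KV), (PD) and (CD$_r$). Let $0<a_n\le b_n\to0$, and put*

$$\omega_n=n^{r-1}a_n\log\log n/\log n.$$

*a) The compact LIL holds uniformly on $[a_n,b_n]$ if $\omega_n\to\infty$. The bounded LIL holds there if $\liminf\omega_n>0$.*

*b) If $\Pr\{Y=Y'\}>0$, and in particular if $r=m$, both conditions are also necessary.*

With $r=2$, part a) removes a factor $\log n$ from (1.2) for every $m$. It also removes the regularity of the bandwidths and the boundedness of $b_n/a_n$. For $m=2$ the new condition is necessary and sufficient for every $P$, $g$ and $K$ satisfying (CD), (KV) and (PD).

The constants in Theorem 1 become explicit under one more condition, which is trivially true when $r=m$ and $g$ is symmetric.

**(R)** $\ \sup_t h\,\big|E\,K_h(t-Y)K_h(t-Y')1\{Y\ne Y'\}\big|\to0$ as $h\to0$.

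**Theorem 3** *Assume (CD), (KV), (PD), (CD$_r$) and (R). If $n^ra_n/\log n\to\infty$ and $b_n\to0$, then a.s., uniformly in $a_n\le h\le b_n$,*

$$\|u_n(\cdot,h)\|_\infty=\operatorname*{ess\,sup}_t\Big\{|\alpha_n(t)|+\beta_{n,h}\sqrt{v(t)}\Big\}+o(\ell_n+\beta_{n,h}).\tag{1.4}$$

*Moreover, for any sequence $h_n\to0$ the following hold almost surely.*

*a) If $\beta_{n,h_n}/\ell_n\to\tau\in[0,\infty)$, the set of limit points of $\|u_n(\cdot,h_n)\|_\infty/\ell_n$ is the interval*

$$\Big[\tau\operatorname{ess\,sup}\sqrt v,\ \ \operatorname{ess\,sup}\,(\sigma_g+\tau\sqrt v)\Big].$$

*b) If $\beta_{n,h_n}/\ell_n\to\infty$ and $n^rh_n/\log n\to\infty$, then*

$$\lim_{n\to\infty}\sqrt{\frac{n^{r-1}h_n}{2\log(1/h_n)}}\ \|u_n(\cdot,h_n)\|_\infty=\operatorname{ess\,sup}\sqrt v.$$

*c) If $r=m$, $g$ is symmetric and $\binom nmh_n/\log(1/h_n)\to c\in(0,\infty)$, then*

$$\lim_{n\to\infty}\|U_n(\cdot,h_n)-EU_n(\cdot,h_n)\|_\infty=\max_\pm\inf_{\lambda>0}\frac1\lambda\Big\{\frac1c+(\operatorname{ess\,sup}f_g)\int\chi(\pm\lambda K(y))\,dy\Big\}.$$

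So the law of the logarithm is not confined to $m=1$. For symmetric $g$ and $r=m$, part b) is the classical law with $\binom nm$ in place of the sample size, although only $n$ independent variables are observed.

**Examples** Let $X$ be real with a compactly supported Lipschitz density. In both examples below, for $x$ in the support, the functions $f_i(\cdot,x)$ are uniformly Lipschitz and vanish off a fixed interval. Hence (PD) holds.

1. For $g=x_1+\dots+x_m$, condition (CD$_m$) holds with a constant $F$. The compact LIL holds if and only if $n^{m-1}a_n\log\log n/\log n\to\infty$, and all of Theorem 3 applies.

2. For the range $g=\max x_i-\min x_i$, $m\ge3$, take $r=2$. The law $\mu_{(x_1,x_2)}$ is an atom at $|x_1-x_2|$ plus a measure with a uniformly bounded density. Hence $\Pr\{Y=Y'\}>0$, and the supremum in (R) is $O(h)$. So for no $m$ can the conditions of Theorem 2 with $r=2$ be weakened under (CD), (KV) and (PD) alone.

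We do not claim necessity when $\Pr\{Y=Y'\}=0$, and we do not treat $L_p$ norms with $p<\infty$.

**Remark** It is well known that a degenerate U-statistic with a shrinking kernel can be asymptotically normal and can compete with the linear term; see Hall (1984) and Cattaneo, Crump and Jansson (2014). Two later papers on maxima are close to this one.

Cattaneo, Feng and Underwood (2022) bound the expected uniform stochastic error of a dyadic density estimator by a multiple of $n^{-1/2}+(\log n/(n^2h))^{1/2}$. They assume a conditional density given both nodes, which a function $g(X_1,X_2)$ cannot have. Imai and Koike (2025) prove Gaussian approximations in distribution for high-dimensional U-statistics whose kernels depend on $n$. In their kernel example, in polynomial dimension, $n^2h/(\log n)^8\to\infty$ is required. Theorem 1 is an almost sure statement, and it reaches bandwidths at which the constant is no longer the Gaussian one.

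## 2 Main steps for proofs

The hypotheses of Theorem 1 are in force from now on. The letter $C$ denotes constants that may depend on the model and on quantities declared fixed, but not on the sample size, $h$ or $t$. Probabilities are outer probabilities where necessary.

### 2.1 Hoeffding decomposition

For $\psi:S^k\to\mathbf R$ let $\pi\psi(x)=(\delta_{x_1}-P)\times\dots\times(\delta_{x_k}-P)\psi$. We call $\psi$ canonical if $\pi\psi=\psi$. Define $G^{(k)}_{t,h}$ as $G_{t,h}$, but with $x\in S^k$. Hoeffding's decomposition (see de la Peña and Giné (1999)) reads

$$u_n=\sum_{k=1}^mu_n^{(k)},\qquad u_n^{(k)}(t,h)=\frac{\sqrt n}h\binom mk\frac{(n-k)!}{n!}\sum_{\mathbf i\in I_n^k}\pi G^{(k)}_{t,h}(X_{\mathbf i}).$$

With $\phi_{t,h}=\pi G_{t,h}$ and $M_n(\phi)=\sum_{i_1<\dots<i_r\le n}\phi(X_{\mathbf i})$, we have $u_n^{(r)}(t,h)=c_{n,h}M_n(\phi_{t,h})$.

### 2.2 Smoothed empirical process

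The first term is $u_n^{(1)}(\cdot,h)=K_h*\alpha_n$. By (PD), the set $\mathcal H$ is bounded and uniformly equicontinuous. Hence $\sup_{w\in\mathcal H}\|K_h*w-w\|_\infty\to0$ as $h\to0$. The distance from $\alpha_n/\ell_n$ to $\mathcal H$ tends to zero a.s., so

$$\sup_{0<h\le b_n}\|K_h*\alpha_n-\alpha_n\|_\infty=o(\ell_n)\quad\text{a.s.}\tag{2.1}$$

### 2.3 A general proposition for the term of order $r$

**Proposition 1** *Let $w$ be nonrandom, bounded and uniformly continuous. Then a.s., uniformly in $c_0n^{-r}\log n\le h\le b_n$,*

$$\|\ell_nw+u_n^{(r)}(\cdot,h)\|_\infty=\Gamma_{n,h}(\ell_nw)+o(\ell_n+\beta_{n,h}).$$

We note two simple bounds in this range of $h$. We have $|G_{t,h}|\le C$ and $P^rG_{t,h}^2\le Ch$. The choice $\lambda^2=\log(1/h)/(n^rh)\le C$ therefore gives

$$0\le c_{n,h}\,q_n(\pm G_{t,h},z)\le C\beta_{n,h},\qquad 0\le z\le\log(1/h).\tag{2.2}$$

Let $\Gamma^+$ be the term with the plus sign in (1.3). Taking for $A$ a cube of volume $h$, we get

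$$\Gamma^+_{n,h}(\ell_nw)\ge\ell_n(\sup w-o(1)).\tag{2.3}$$

### 2.4 In summary

Both the norm and $\Gamma_{n,h}$ are 1-Lipschitz for the sup norm. Apply Proposition 1 to $w=0$ and to the members of finite $\varepsilon$-nets of $\mathcal H$, and let $\varepsilon\to0$ along a sequence. This shows that the proposition remains true with $\alpha_n$ in place of $\ell_nw$, whatever the dependence between $\alpha_n$ and $u_n^{(r)}$. By (2.1), Theorem 1 then follows from Proposition 1 and

$$\|u_n^{(k)}(\cdot,h)\|_\infty=o(\ell_n+\beta_{n,h})\quad\text{a.s., uniformly in }h,\qquad 2\le k\le m,\ k\ne r.\tag{2.4}$$

## 3 Proof of main results

### 3.1 A maximal inequality

We work in blocks. Let $N$ be a large power of 2, and put $L=\log N$. A statement holds *with high probability* (w.h.p.) if, for every $D$, its constants can be chosen so that it fails with probability at most $N^{-D}$ for all large $N$. The constants and the threshold for $N$ may depend only on $D$ and on fixed parameters. Polynomially many such statements then hold simultaneously w.h.p.

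A class of functions on $S^k$, possibly depending on $N$, is *tame* if it is pointwise measurable and, for a fixed $V$:

- its members are bounded by $N^V$;
- it is covered by $(N/\delta)^V$ balls of radius $\delta$ in $L_1(Q)$, for all $0<\delta<1$ and all probability measures $Q$.

Tameness is preserved by differences, squares and absolute values. By Jensen's inequality it is also preserved by integration against a probability kernel, which includes fixing or integrating out variables. By (KV), the classes $\{G^{(k)}_{t,h}\}$ and $\{\pi G^{(k)}_{t,h}\}$, $t\in\mathbf R^d$, $0<h\le1$, are tame.

For $R\subset[k]=\{1,\dots,k\}$, let $P_R\psi$ be obtained by integrating out the variables *outside* $R$. For a sample of size $n\le N$ and $\psi\ge0$, put

$$[\psi]_R=N^{k-|R|}\max_{\mathbf i\in I_n^k}P_R\psi(X_{\mathbf i}).$$

**Lemma 1** *Fix $\varepsilon,D>0$ and let $k\le n\le N$. W.h.p., simultaneously for all $\psi$ in a tame class on $S^k$,*

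$$\sum_{\mathbf i\in I_n^k}|\psi(X_{\mathbf i})|\le C\,[\,|\psi|\,]_{[k]}+N^\varepsilon\max_{R\ne[k]}[\,|\psi|\,]_R+N^{-D},\tag{3.1}$$

$$\Big|\sum_{\mathbf i\in I_n^k}\pi\psi(X_{\mathbf i})\Big|\le N^\varepsilon\max_R\,[\psi^2]_R^{1/2}+N^{-D}.\tag{3.2}$$

The proof is in the Appendix. Bounds in terms of such conditional moments are due to Kim and Vu (2000) and Giné, Latała and Zinn (2000); see also Imai and Koike (2025). The present form needs no truncation. It will matter that the first term in (3.1) carries only a constant factor.

### 3.2 Proof of Theorem 1

Replace $F$ by $1+\sum_{R\subset[r-1]}P_RF$, which is still square integrable. For $0\le j<r$ define $F_j=(P^{r-1-j}F^2)^{1/2}$ on $S^j$, and let

$$\Omega_N=\{F_j(X_{\mathbf i})\le N^{j/2}L\ \text{ for all }\mathbf i\in I_N^j,\ 0\le j<r\}.$$

Chebyshev's inequality gives $\Pr(\Omega_N^c)\le CL^{-2}$. So a.s. $\Omega_N$ occurs for all large dyadic $N$. "W.h.p. on $\Omega_N$" means that only failures inside $\Omega_N$ are counted.

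We first prove (2.4). Let $N/2<n\le N$ and $N^{-r}\le h\le1$, and work on $\Omega_N$. If $k<r$, then $|G^{(k)}_{t,h}|\le ChF_k$, so $[(G^{(k)}_{t,h})^2]_R\le CN^kh^2L^2$. If $k\ge r$, then $P_R(G^{(k)}_{t,h})^2$ is at most $ChF_{|R|}$ for $|R|<r$ and at most $C$ otherwise, so $[(G^{(k)}_{t,h})^2]_R\le CN^khL$. By (3.2), w.h.p. on $\Omega_N$, for all these $n$ and $h$,

$$\|u_n^{(k)}(\cdot,h)\|_\infty\le\begin{cases}N^{\varepsilon-1/2},&2\le k<r,\\ N^\varepsilon(N^{k-1}h)^{-1/2},&k\ge r.\end{cases}\tag{3.3}$$

The Borel–Cantelli lemma gives (2.4).

For $h>N^{-1/2}$, (3.3) shows that $\|u_n^{(r)}\|_\infty\to0$, and also $\beta_{n,h}\to0$. Proposition 1 for these $h$ follows from (2.2) and (2.3), used with both signs. It remains to treat

$$h\in\mathcal I_N=[c_0N^{-r}L,\ N^{-1/2}].$$

For such $h$ put

$$\theta=\sqrt{L/(N^rh)}\le c_0^{-1/2}.$$

Call $h$ *dense* if $N^rh\ge N^{1/10}$, and *sparse* otherwise. Call a symmetric canonical function $\phi$ on $S^r$ *admissible* for $h$ if $|\phi|\le C_0$ and $\int|\phi(x,z)|\,dP(z)\le C_0hF(x)$, where $C_0$ is fixed. Then

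$$P^{r-j}|\phi|\le C_0hF_j,\qquad 0\le j<r.\tag{3.4}$$

Because we enlarged $F$, all the functions $\pm\phi_{t,h'}$, $h'\le h$, are admissible for a suitable $C_0$.

#### 3.2.1 Ingredient 1: Conditional moments

We use the martingale structure of $M_n$, as Hall (1984) did for the central limit theorem. Write

$$M_n(\phi)=\sum_{i\le n}Q_i\phi(X_i),\qquad Q_i\phi(z)=\sum_J\phi(X_J,z),$$

where $J$ runs over the $n_i=\binom{i-1}{r-1}$ subsets of $[i-1]$ of size $r-1$. Note that $PQ_i\phi=0$.

**Lemma 2** *Let $h\in\mathcal I_N$ and let $\phi,\phi'$ be admissible. Let $\Psi\in C^3(\mathbf R^2)$ vanish at $0$ together with its gradient, and let its second and third derivatives be bounded by a fixed constant. Then w.h.p. on $\Omega_N$, for all $i\le N$,*

$$|\theta Q_i\phi(X_i)|\le C,\tag{3.5}$$

$$\big|P\Psi(\theta Q_i\phi,\theta Q_i\phi')-n_iP^r\Psi(\theta\phi,\theta\phi')\big|\le N^{-1-1/30}.\tag{3.6}$$

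*The constant in (3.5) does not depend on $\Psi$.*

*Proof.* Fix $i$ and a small $\varepsilon>0$. Write $Q=Q_i\phi$, $Q'=Q_i\phi'$ and

$$W(z)=\sum_{j=0}^{r-2}N^{-j}\max_{J\subset[i-1],\,|J|=j}F_{j+1}(X_J,z).$$

On $\Omega_N$ we have $W(X_i)\le CN^{1/2}L$ and

$$PW^2\le C\sum_jN^{-2j}\sum_{|J|=j}F_j^2(X_J)\le CL^2.$$

Apply Lemma 1 to the single function $\phi(\cdot,z)$. For each fixed $z$, and hence also for $z=X_i$, w.h.p.

$$|Q(z)|\le C+N^{\varepsilon+r-1}hW(z),\qquad Q^2(z)\le N^\varepsilon\{1+N^{r-1}hW(z)\}.\tag{3.7}$$

The first bound gives (3.5) for sparse $h$, and the second gives it for dense $h$.

*Proof of (3.6) for dense $h$.* We first show that

$$P(QQ')=n_iP^r(\phi\phi')+O(N^{r-1-1/9}h).\tag{3.8}$$

Expand $P(QQ')$ as a sum over pairs $J,J'$, and group the pairs by $a=|J\setminus J'|$. In each variable indexed by $J\cap J'$ write $\delta_{X_l}=(\delta_{X_l}-P)+P$. The summand is already canonical in the other $2a$ variables. We obtain boundedly many terms of the form $O(N^{b-1})\sum_{\mathbf i\in I_{i-1}^{2a+s}}\pi T(X_{\mathbf i})$, where $a+b+s=r$, $b\ge1$ and

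$$T(x,y,y')=\int\phi(x,y,z)\phi'(x,y',z)\,dP^b(z),\qquad x\in S^s,\quad y,y'\in S^a.$$

These are the contraction kernels used, for instance, by Döbler and Peccati (2019). The term with $a=s=0$ is $n_iP^r(\phi\phi')$.

For the other terms, (3.4) gives $|T|\le Ch\min\{F_{a+s}(x,y),F_{a+s}(x,y')\}$. Suppose that $R$ contains $j$, $j_1$ and $j_2$ of the coordinates of $x$, $y$ and $y'$ respectively. By the Cauchy–Schwarz inequality, $P_RT^2\le Ch^2F_{j+j_1}F_{j+j_2}$. So on $\Omega_N$,

$$N^{2(b-1)}[T^2]_R\le Ch^2L^2N^{2(r-1)-s-(j_1+j_2)/2}.$$

This gains a factor $N^{-1/2}$ unless $s=0$ and $R=\emptyset$. In that case $1\le a,b<r$, and

$$P^{2a}T^2\le Ch\int F_a(y)|T(y,y')|\,dP^{2a}\le Ch^2\int F_a(y)F_b(z)|\phi(y,z)|\,dP^r\le Ch^2(P^r\phi^2)^{1/2}.$$

The last expression is at most $Ch^{5/2}\le Ch^2N^{-1/4}$. Now (3.2) gives (3.8).

In particular $P(\theta Q)^2\le CL/N$. The second bound in (3.7) implies

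$$Q^4\le2N^\varepsilon Q^2+(N^{\varepsilon+r-1}hW)^2.$$

We integrate this in $z$, which is permitted by the averaging principle in the Appendix. Since $\theta^2\le LN^{-1/10}$, we get $P(\theta Q)^4\le N^{-1-1/10+3\varepsilon}$. By Cauchy–Schwarz,

$$P|\theta Q|^3\le N^{-1-1/20+2\varepsilon}.$$

Also $n_iP^r|\theta\phi|^3\le C\theta L/N$, and the same bounds hold for $\phi'$. Expanding $\Psi$ to second order at $0$ and using (3.8) for the quadratic terms, we obtain (3.6).

*Proof of (3.6) for sparse $h$.* Since $|\Psi(y+y')-\Psi(y)-\Psi(y')|\le C|y||y'|$, we have

$$\Big|\Psi\Big(\sum_Jy_J\Big)-\sum_J\Psi(y_J)\Big|\le C\sum_{J\ne J'}|y_J||y_{J'}|.$$

Take $y_J=\theta(\phi,\phi')(X_J,z)$ and integrate in $z$. With $\bar\phi=|\phi|+|\phi'|$, the right side is at most a constant times a finite sum of terms $\sum_{\mathbf i}T(X_{\mathbf i})$, where now

$$T(x,y,y')=\int\bar\phi(x,y,z)\bar\phi(x,y',z)\,dP(z),\qquad x\in S^s,\quad y,y'\in S^a,\quad a\ge1,\quad a+s=r-1.$$

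Let $j,j_1,j_2$ be as before. By symmetry we may assume $j_2\le j_1$. On $\Omega_N$ there are three cases.

- If $j_1<a$, integrate first over one free coordinate of $y$ and one of $y'$. Then (3.4) and Cauchy–Schwarz give $P_RT\le Ch^2F_{j+j_1}F_{j+j_2}$. Hence $[T]_R\le CN^{2r-2}h^2L^2$.
- If $j_1=a$ and $j+j_2\ge1$, bound the first factor by a constant. Then $P_RT\le ChF_{j+j_2}$, so $[T]_R\le CN^{r-3/2}hL$.
- If $j_1=a$ and $j=j_2=0$, then $P_RT\le Ch\int\bar\phi(x,y,z)F_{s+1}(x,z)\,dP^{s+1}\le Ch(hF_a(y))^{1/2}$. On the sample $hF_a\le N^{-1}$, so $[T]_R\le CN^{r-3/2}h$.

As $N^rh<N^{1/10}$, inequality (3.1) bounds all these sums by $N^{-5/4}$.

It remains to consider $\sum_JT_0(X_J)$, where $T_0(x)=\int\Psi(\theta\phi(x,z),\theta\phi'(x,z))\,dP(z)$. Its mean is $n_iP^r\Psi(\theta\phi,\theta\phi')$, and $|T_0|\le ChF$. By (3.2), its Hoeffding term of order $k\ge1$ is at most $CN^{r-1-k}N^{\varepsilon+k/2}hL\le N^{-5/4}$ in absolute value. This proves (3.6). q.e.d.

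#### 3.2.2 Ingredient 2: Laplace transforms

After a modification on an event of small probability, the $M_n(\phi)$ have asymptotically the bivariate Laplace transforms of compound Poisson sums.

**Proposition 2** *Fix $V$ and $\lambda_0$. Let $h\in\mathcal I_N$, and let $\Phi$ be a set of at most $N^V$ admissible functions. For large $N$ there are, on an extension of the probability space, variables $Z_n(\phi)$, $0\le n\le N$, $\phi\in\Phi$, with $Z_0=0$ and*

$$\Pr\big(\Omega_N\cap\{Z_n(\phi)\ne\theta M_n(\phi)\text{ for some }n,\phi\}\big)\le N^{-1},$$

*such that, uniformly in $n'\le n\le N$, $\phi,\phi'\in\Phi$ and $|\lambda|,|\lambda'|\le\lambda_0$,*

$$\log Ee^{\lambda(Z_n-Z_{n'})(\phi)+\lambda'(Z_n-Z_{n'})(\phi')}=\Big\{\binom nr-\binom{n'}r\Big\}P^r\chi(\lambda\theta\phi+\lambda'\theta\phi')+O(N^{-1/30}).\tag{3.9}$$

*Proof.* By (3.5), there is a constant $B\ge C_0c_0^{-1/2}$ such that, on $\Omega_N$ and outside an event of probability $N^{-2}$, all the $|\theta Q_i\phi(X_i)|$ are at most $B$. Let $y\mapsto y^*$ be a smooth compactly supported function equal to the identity on $[-B,B]$. Lemma 2 applies to

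$$\Psi(y,y')=\exp(\lambda y^*+\lambda'y'^*)-1-\lambda y-\lambda'y'.$$

Put $\bar\chi=P^r\chi(\lambda\theta\phi+\lambda'\theta\phi')=P^r\Psi(\theta\phi,\theta\phi')$. Then $0\le n_i\bar\chi\le CL/N$. Let $E_i$ be the event that, for all $\phi,\phi',\lambda,\lambda'$,

$$\big|P\exp\{\lambda(\theta Q_i\phi)^*+\lambda'(\theta Q_i\phi')^*\}-1-n_i\bar\chi\big|\le2N^{-1-1/30}.$$

This event is determined by $X_1,\dots,X_{i-1}$. The left side is Lipschitz in $(\lambda,\lambda')$ with a bounded constant. We apply (3.6) on a grid of mesh $N^{-2}$ and recall that $PQ_i\phi=0$. It follows that w.h.p. on $\Omega_N$ all the $E_i$ occur.

Let $\xi_{i,l}$ be i.i.d. with law $P^r$, independent of the sample. Define

$$Z_i(\phi)-Z_{i-1}(\phi)=\begin{cases}(\theta Q_i\phi(X_i))^*&\text{on }E_i,\\ \theta\sum_{l\le n_i}\phi(\xi_{i,l})&\text{off }E_i.\end{cases}$$

The first assertion is now clear. Given the past, the joint Laplace transform of the $i$-th increments is $1+n_i\bar\chi+O(N^{-1-1/30})$ on $E_i$ and $(1+\bar\chi)^{n_i}$ off $E_i$. In both cases it equals $\exp\{n_i\bar\chi+O(N^{-1-1/30})\}$, with a nonrandom bound on the error. Successive conditioning gives (3.9). q.e.d.

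It is convenient to normalize. Set

$$\hat M_n=\frac{\theta M_n}L,\qquad \Lambda(\lambda)=\frac1L\binom nrP^r\chi(\lambda\theta\phi),\qquad \hat q_n(\phi,\zeta)=\frac\theta Lq_n(\phi,\zeta L)=\inf_{\lambda>0}\frac{\zeta+\Lambda(\lambda)}\lambda.$$

Consider any $\phi$ with $|\phi|\le C$ and $P^r\phi^2\le Ch$, and let $0\le\zeta\le3r$. Then $\Lambda(0)=\Lambda'(0)=0$ and $0\le\Lambda''(\lambda)\le Ce^{C|\lambda|}$. In particular $\hat q_n(\phi,0)=0$. We shall use three further facts.

**(Q1)** Restricting the infimum to $[1/\lambda_0,\lambda_0]$ changes it by at most $C/\lambda_0$. Indeed, $\Lambda(\lambda)/\lambda$ is nondecreasing, and it is at most $C\lambda$ on $(0,1]$.

**(Q2)** $\hat q_n(\phi,\zeta)$ is bounded and uniformly continuous in $n/N$, $\zeta$ and $\phi/\sqrt h\in L_2(P^r)$, uniformly in $N$ and $h$. This follows from (Q1) and the bound $|\chi(y)-\chi(y')|\le C(|y|+|y'|)|y-y'|$ on bounded sets.

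**(Q3)** $P^r(G_{t,h}-\phi_{t,h})^2\le Ch^2$, by (CD$_r$). Also $h^{-1}P^r(G_{t,h}-G_{t',h'})^2\to0$ uniformly as $h'/h\to1$ and $|t-t'|/h^{1/d}\to0$. This follows from Jensen's inequality, the boundedness of $f_g$, and the continuity of translations and dilations in $L_2(\mathbf R^d)$. The same holds for $\phi_{t,h}$, since $\pi$ is an orthogonal projection.

**Lemma 3** *For every $\varepsilon>0$ there is $\delta>0$ with the following property for large $N$ and each $h\in\mathcal I_N$. On $\Omega_N$, outside an event of probability $3/N$,*

$$|\hat M_n(\phi)-\hat M_{n'}(\phi')|\le\varepsilon$$

*whenever $n,n'\le N$, $|n-n'|\le\delta N$, $P^r(\phi-\phi')^2\le\delta h$, and $\phi,\phi'$ belong to $\mathcal C_h=\{\phi_{t,h'}:t\in\mathbf R^d,\ h/2\le h'\le h\}\cup\{0\}$.*

*Proof.* Let $\Phi\subset\mathcal C_h$ be an $N^{-r-1}$-net in $L_1(P^r)$ of polynomial size. Let $\psi$ be the difference between a member of $\mathcal C_h$ and its nearest net point. On $\Omega_N$, the quantity $[\,|\psi|\,]_R$ is at most $N^{-1}$ if $R=\emptyset$, at most $CN^{r-1/2}hL$ if $0<|R|<r$, and at most $C$ if $|R|=r$.

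For sparse $h$, (3.1) gives $|M_n(\psi)|\le C$. For dense $h$, (3.2) gives $\theta|M_n(\psi)|\le1$. In both cases $|\hat M_n(\psi)|\le C/L$, for all such $\psi$ and all $n$, w.h.p. on $\Omega_N$.

So it suffices to consider $\phi,\phi'\in\Phi$, with $2\delta$ in place of $\delta$. By (3.9) and Markov's inequality, each of $|Z_n(\phi)-Z_n(\phi')|$ and $|Z_n(\phi')-Z_{n'}(\phi')|$ exceeds $\varepsilon L/3$ with probability at most

$$4\exp\{-\lambda_0\varepsilon L/3+C(\lambda_0)\delta L\}.$$

Choose $\lambda_0$ large enough to absorb the union over $\phi,\phi',n,n'$, and then take $\delta\le1/C(\lambda_0)$. q.e.d.

#### 3.2.3 Completion of the proof of Theorem 1

We first treat one pair $(n,h)$. Abbreviate $\phi_t=\phi_{t,h}$ and $\hat q_t(\zeta)=\hat q_n(\phi_t,\zeta)$. Write $\Lambda_t$ for the corresponding function $\Lambda$.

**Lemma 4** *Fix $\varepsilon>0$ and a bounded uniformly continuous $w$. There is $\gamma>0$ such that, for large $N$, all $N/2<n\le N$, $h\in\mathcal I_N$ and $\rho\ge0$,*

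$$\Pr\Big(\Omega_N\cap\Big\{\Big|\sup_t\{\rho w(t)+\hat M_n(\phi_t)\}-\hat\Gamma\Big|>6\varepsilon(1+\rho)\Big\}\Big)\le N^{-\gamma},$$

*where*

$$\hat\Gamma=\sup_{h\le|A|\le1}\inf_{t\in A}\big\{\rho w(t)+\hat q_t(L^{-1}\log(|A|/h))\big\}.$$

*Proof. Upper bound.* Take $\delta$ from Lemma 3. By (Q2) we may decrease it so that $P^r(\phi_t-\phi_{t'})^2\le\delta h$ implies $|\hat q_t-\hat q_{t'}|\le\varepsilon$. By (Q3) there is a fixed $\eta\in(0,1]$ such that $P^r(\phi_t-\phi_{t'})^2\le\delta h/4$ whenever $t,t'$ lie in one cube of volume $\eta h$. Partition $\mathbf R^d$ into such cubes.

For large $N$, $w$ oscillates by at most $\varepsilon$ on cubes of volume $h$. Hence $\rho w\le\hat\Gamma+\varepsilon\rho$ everywhere. By Lemma 3, restricting the supremum to the centers of the cubes costs at most $\varepsilon(1+\rho)$.

Call a center $t$ *active* if $P^r\phi_t^2>\delta h$. At the other centers $|\hat M_n(\phi_t)|\le\varepsilon$ by Lemma 3, which is enough. On the cube of an active center, $P^r\phi_{t'}^2\ge\delta h/4$. Since $\int P^r\phi_t^2\,dt\le h\|K\|_2^2$, there are at most $C/h$ active centers. Apply Proposition 2 to them, and write $Z_t=Z_n(\phi_t)$. By (Q1) and (3.9),

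$$\Pr\{Z_t/L>\hat q_t(\zeta)+\varepsilon\}\le2N^{-\zeta},\qquad0\le\zeta\le3r.\tag{3.10}$$

Put $\kappa=\log(1/h)/(k_0L)\in[1/(2k_0),r/k_0]$. Here $k_0$ is a fixed integer, so large that a change of $2\kappa$ in $\zeta$ changes $\hat q_t$ by at most $\varepsilon$. Let $y=\hat\Gamma+2\varepsilon(1+\rho)$. For $0\le k\le k_0$, let $T_k$ be the set of active centers with $\rho w(t)+\hat q_t(k\kappa)>y$. Let $T_{k_0+1}$ be the set of all active centers. These sets increase, and $T_0=\emptyset$.

For $k\le k_0$ we have $\#T_k<N^{k\kappa}/\eta$. Otherwise the corresponding cubes would contain a set $A$ of measure $hN^{k\kappa}\in[h,1]$ whose infimum exceeds $\hat\Gamma$. Also $\#T_{k_0+1}\le CN^{k_0\kappa}$. So by (3.10), outside an event of probability $CN^{-\kappa}$,

$$Z_t/L\le\hat q_t((k+1)\kappa)+\varepsilon\quad\text{for all }t\in T_k,\ 1\le k\le k_0+1.$$

For $t\in T_k\setminus T_{k-1}$ this gives

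$$\rho w(t)+Z_t/L\le\rho w(t)+\hat q_t((k-1)\kappa)+2\varepsilon\le y+2\varepsilon.$$

The upper bound follows.

*Lower bound.* We use the classical truncated second moment method. Choose $A$ whose infimum is at least $\hat\Gamma-\varepsilon$, and write $|A|=hN^\zeta$, so that $0\le\zeta\le r$. Fix $\lambda_0\ge r/\varepsilon$. Fix a new $\kappa>0$ such that a change of at most $3\kappa$ in $\zeta$ changes $\hat q_t$ by at most $\varepsilon$.

If $\zeta\le3\kappa$, take any $t\in A$. Then $\hat q_t(\zeta)\le\varepsilon$, and (3.9) with a small negative $\lambda$ gives $\Pr\{Z_t<-\varepsilon L\}\le N^{-\gamma}$. This settles that case.

Let $\zeta>3\kappa$. For every $x$ we have $\int|\phi_{t'}(x)|\,dt'\le2^rh\|K\|_1$. Therefore $\int P^r|\phi_t\phi_{t'}|\,dt'\le Ch^2$. For given $t$, the points $t'$ with $P^r|\phi_t\phi_{t'}|>hN^{-\kappa}$ thus form a set of measure at most $ChN^\kappa$. Choosing points one at a time, we find $T\subset A$ with

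$$\#T=\lceil N^{\zeta-\kappa}/C\rceil,\qquad P^r|\phi_t\phi_{t'}|\le hN^{-\kappa}\quad\text{for distinct }t,t'\in T.$$

Apply Proposition 2 to these functions, with $\lambda_0+1$ in place of $\lambda_0$.

Let $\lambda_t>0$ be the largest $\lambda\le\lambda_0$ with $\lambda\Lambda_t'(\lambda)-\Lambda_t(\lambda)\le\zeta-3\kappa$. Either equality holds there or $\lambda_t=\lambda_0$. Hence

$$\hat q_t(\zeta)-\varepsilon\le\frac{\zeta-3\kappa+\Lambda_t(\lambda_t)}{\lambda_t}\le\Lambda_t'(\lambda_t)+\varepsilon.\tag{3.11}$$

With $\eta'=\min(\varepsilon,\kappa/\lambda_0)$, set

$$\xi_t=\exp\{\lambda_tZ_t-L\Lambda_t(\lambda_t)\}\,1\{|Z_t/L-\Lambda_t'(\lambda_t)|\le\eta'\}.$$

Without the indicator, the mean would be $1+O(N^{-1/30})$. By (3.9) at $\lambda_t\pm s$, $0<s\le1$, the indicator removes at most $4\exp\{L(Cs^2-s\eta')\}$ from it. Taking $s$ small gives $E\xi_t=1+O(N^{-\gamma'})$ for a fixed $\gamma'>0$.

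Next, $\xi_t\le N^{\zeta-2\kappa}$, so $E\xi_t^2\le CN^{-\kappa}\,\#T$. For $t\ne t'$ we use (3.9) and the identity $\chi(y+y')=\chi(y)+\chi(y')+(e^y-1)(e^{y'}-1)$ to get

$$E\xi_t\xi_{t'}\le\exp\{CLN^{-\kappa}+CN^{-1/30}\}.$$

Consequently, for some $\gamma>0$,

$$\Pr\Big\{\sum_{t\in T}\xi_t>0\Big\}\ge\frac{(E\sum\xi_t)^2}{E(\sum\xi_t)^2}\ge1-N^{-\gamma}.$$

If $\xi_t>0$, then (3.11) gives $\rho w(t)+Z_t/L\ge\rho w(t)+\hat q_t(\zeta)-3\varepsilon\ge\hat\Gamma-4\varepsilon$. Decreasing $\gamma$ absorbs the other exceptional events. q.e.d.

We now finish the proof of Proposition 1. The condition $\int K=1$ was not used in Lemmas 2–4, so they apply equally to $(-K,-w)$. It is therefore enough to compare $\sup_t\{\ell_nw(t)+u_n^{(r)}(t,h)\}$ with $\Gamma^+_{n,h}(\ell_nw)$.

For $N/2<n\le N$ and $h\in\mathcal I_N$ we have $c_{n,h}L/\theta\asymp\beta_{n,h}$. Apply Lemma 4 with $\rho=\ell_n\theta/(c_{n,h}L)$, and use (Q2) and (Q3) to replace $\phi_{t,h}$ by $G_{t,h}$ in $\hat\Gamma$. On $\Omega_N$, outside an event of probability $N^{-\gamma}$, the two quantities differ by at most $C\varepsilon(\ell_n+\beta_{n,h})$, with $C$ independent of $\varepsilon$. The same lemma with $\rho=0$, for both signs, gives $\sup_t|\hat M_n(\phi_{t,h})|\le C$.

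Use these bounds on a grid with mesh $\delta N$ in $n$ and ratio $1+\delta$ in $h$, starting from $h=N^{-1/2}$. The grid has $O(L)$ points, and $LN^{-\gamma}$ is summable over dyadic $N$. So a.s., for all large $N$, these bounds and the conclusion of Lemma 3 hold at every grid point.

Any other pair $(n',h')$ has a grid neighbor $(n,h)$ with $|n-n'|\le\delta N$ and $h/(1+\delta)\le h'\le h$. Then $c_{n',h'}/c_{n,h}=1+O(\delta)$ and $\ell_{n'}/\ell_n\to1$. For small $\delta$, Lemma 3 and (Q3) show that the supremum changes by at most $C\varepsilon(\ell_n+\beta_{n,h})$. By (Q2) and (Q3), so does the infimum in (1.3), for each $A$ with $h\le|A|\le1$.

Finally, a set with $h'\le|A|<h$ contributes at most $\ell_{n'}\sup w+o(\beta_{n,h})$, again by (Q2). By (2.3), such sets affect $\Gamma^+$ only by $o(\ell_n+\beta_{n,h})$. Since $\varepsilon$ is arbitrary, Proposition 1 is proved, and with it Theorem 1. q.e.d.

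### 3.3 Proof of Theorem 2

If $\liminf\omega_n>0$, then eventually $a_n\ge n^{-r}\log n$, and $\beta_{n,h}^2\le r\ell_n^2/\omega_n$ for $a_n\le h\le b_n$. Part a) follows from Theorem 1, (2.2) and $\|\alpha_n\|_\infty=O(\ell_n)$.

For part b), and for Theorem 3, we evaluate $\Gamma_{n,h}$.

**Lemma 5** *Let $w$ be bounded and uniformly continuous, $h=h_n\to0$ and $n^rh/\log n\to\infty$. Then*

$$\Gamma_{n,h}(\ell_nw)\ge\operatorname{ess\,sup}\big(\ell_n|w|+\beta_{n,h}\sqrt v\big)+o(\ell_n+\beta_{n,h}).$$

*Under (R), equality holds.*

*Proof.* Put $v_h(t)=r!\binom mr^2h^{-1}P^rG_{t,h}^2$. Uniformly in $t$ and $0\le z\le\log(1/h)$,

$$c_{n,h}\,q_n(\pm G_{t,h},z)=\beta_{n,h}\sqrt{v_h(t)z/\log(1/h)}+o(\ell_n+\beta_{n,h}).\tag{3.12}$$

For $h>N^{-1/2}$ this is trivial, since $\beta_{n,h}\to0$. For $h\in\mathcal I_N$ we have $\theta\to0$. So $\Lambda(\lambda)=\lambda^2\Lambda''(0)/2+o(1)$ on bounded sets, and (Q1) gives (3.12).

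Splitting according to whether $Y=Y'$, we have

$$h^{-1}P^rG_{t,h}^2=(K^2)_h*p(t)+hE\,K_h(t-Y)K_h(t-Y')1\{Y\ne Y'\}.\tag{3.13}$$

The $L_1(dt)$ norm of the last term is at most

$$E\,1\{Y\ne Y'\}\int\big|K(y)K(y+(Y-Y')/h^{1/d})\big|\,dy.$$

This tends to zero by dominated convergence, since $K\in L_2$. Thus $v_h\to v$ in $L_1$.

Passing to subsequences, assume $\ell_n/(\ell_n+\beta_{n,h})\to s\in[0,1]$. Choose $A_0$ with $0<|A_0|\le1$ on which $w$ does not change sign and $s|w|+(1-s)\sqrt v$ is within $\varepsilon$ of its essential supremum. Let $A$ be the part of $A_0$ where $|\sqrt{v_h}-\sqrt v|\le\varepsilon$. Then $|A|\to|A_0|$, so $\log(|A|/h)\sim\log(1/h)$. The lower bound follows from (3.12).

Under (R), (3.13) gives $v_h(t)\le\operatorname*{ess\,sup}_{|t'-t|\le\delta}v(t')+o(1)$, uniformly in $t$, for each $\delta>0$. Together with (3.12) and the uniform continuity of $w$, this gives the upper bound. q.e.d.

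The sequence $a_n$ may lie below the range of Theorem 1. We pass to a larger bandwidth by the device used in the proof of Wiener's Tauberian theorem. Let

$$\tilde K(y)=\prod_{j=1}^d\frac{1-\cos y_j}{\pi y_j^2}.$$

This is a probability density with a compactly supported Fourier transform. It is a product of continuous functions of bounded variation, so it satisfies (KV) by Lemma 22 of Nolan and Pollard (1987).

Take a Schwartz function $H$ with $H*\tilde K=\tilde K$. There is $\eta>0$ such that $\|H_h-K_a*H_h\|_1\le1/2$ whenever $a\le\eta h$. For a finite signed measure $\nu$,

$$\tilde K_h*\nu=\tilde K_h*K_a*\nu+(H_h-K_a*H_h)*\tilde K_h*\nu.$$

Therefore

$$\|\tilde K_h*\nu\|_\infty\le2\|K_a*\nu\|_\infty,\qquad a\le\eta h.\tag{3.14}$$

Suppose that $\liminf\omega_n<\omega<\infty$, and set $h_n=\omega\log n/(\eta n^{r-1}\log\log n)$. Then $a_n\le\eta h_n$ infinitely often, and $\beta_{n,h_n}^2/\ell_n^2\to(r-1)\eta/\omega$. Apply (3.14) to

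$$\nu_n=\sqrt n\Big\{\frac{(n-m)!}{n!}\sum_{\mathbf i\in I_n^m}\delta_{g(X_{\mathbf i})}-f_g(t)\,dt\Big\}-\alpha_n(t)\,dt.$$

Use (2.1) for both kernels, and then Theorem 1 and Lemma 5 for $\tilde K$, with $w=0$. Writing $\tilde v$ for the function $v$ of this kernel, we get

$$\limsup_n\frac{\|u_n(\cdot,a_n)-\alpha_n\|_\infty}{\ell_n}\ge\frac12\sqrt{\frac{(r-1)\eta}\omega}\ \operatorname{ess\,sup}\sqrt{\tilde v}\quad\text{a.s.}$$

The right side is positive when $\Pr\{Y=Y'\}>0$, so the compact LIL fails. If $\liminf\omega_n=0$, let $\omega\to0$. The left side is then infinite a.s., and the bounded LIL fails too. q.e.d.

### 3.4 Proof of Theorem 3

Lemma 5 holds along every sequence $h_n\in[a_n,b_n]$, hence uniformly on these intervals. As in Subsection 2.4, we may replace $\ell_nw$ by $\alpha_n$. Theorem 1 then gives (1.4). Part b) follows at once, since $\|\alpha_n\|_\infty=O(\ell_n)$.

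In part a), the hypothesis implies $n^rh_n/\log n\to\infty$. By (1.4) and (1.1), the set of limit points is the image of $\mathcal H$ under the continuous map

$$w\mapsto\operatorname{ess\,sup}(|w|+\tau\sqrt v).$$

Since $\mathcal H$ is compact and convex, this image is a compact interval. Its left endpoint is attained at $w=0$. For every $t$, $\sigma_g(t)$ is the supremum of $|w(t)|$ over a fixed countable dense subset of $\mathcal H$. A countable supremum commutes with the essential supremum, which gives the right endpoint.

In part c), $h=h_n$ is of order $n^{-m}\log n$ and $\beta_{n,h}\asymp\sqrt n$. By Theorem 1, it suffices to find the limit of $\Gamma_{n,h}(0)/\sqrt n$. Since $g$ is symmetric,

$$\frac{c_{n,h}}{\sqrt n}\,q_n(\pm G_{t,h},z)=\inf_{\lambda>0}\frac1\lambda\Big\{\frac z{\binom nmh}+\int\chi(\pm\lambda K(y))f_g(t-h^{1/d}y)\,dy\Big\}.$$

The upper bound follows from $z\le\log(1/h)$ and $\chi\ge0$.

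For the lower bound, (Q1) lets us restrict $\lambda$ to a compact subset of $(0,\infty)$. There the integral differs from $f_g(t)\int\chi(\pm\lambda K)$ by at most

$$C\int K^2(y)\,|f_g(t-h^{1/d}y)-f_g(t)|\,dy,$$

which tends to zero in $L_1(dt)$. Choose $A_0$ with $0<|A_0|\le1$ on which $f_g\ge\operatorname{ess\,sup}f_g-\varepsilon$. Let $A$ be the part of $A_0$ where this error is at most $\varepsilon$. Then $\log(|A|/h)/(\binom nmh)\to1/c$. Letting $\varepsilon\to0$, and then enlarging the range of $\lambda$, completes the proof. q.e.d.

### 3.5 Appendix: Proof of Lemma 1

Both sides of (3.1) and (3.2) are continuous under bounded pointwise convergence, so we may assume that the class is countable. We may also assume $\varepsilon<1$, and we adjust $\varepsilon$ and $D$ from line to line. We use two observations.

*Nets.* On any set of polynomially many points, a tame class has an $N^{-D}$-net of polynomial size for the maximum norm. To see this, take $Q$ uniform on those points.

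*Averaging principle.* Let $E'$ denote integration over auxiliary variables independent of the sample. Suppose that countably many inequalities $\xi\le\xi'$ hold simultaneously w.h.p., where $\xi\le N^V$ and $\xi'\ge0$. Then w.h.p. all the inequalities $E'\xi\le E'\xi'+N^{-D}$ hold. Indeed, by Markov's inequality, the conditional probability of failure given the sample is w.h.p. at most $N^{-D-V}$.

Integrating out a ghost sample to obtain a self-normalized bound is an idea found in Panchenko (2003).

*Proof of (3.1) for $k=1$.* Assume $\psi\ge0$ and put $M=\lceil N^\varepsilon\rceil$. Take an i.i.d. array $X_{i,l}$, $i\le n$, $l\le M$, and realize $X_i$ as an entry of row $i$ chosen uniformly at random. The remaining entries form an independent ghost sample.

Condition on the array, and let $\bar\psi=M^{-1}\sum_{i,l}\psi(X_{i,l})$. For $b>0$, the variables $\psi(X_i)\wedge b$ are independent, lie in $[0,b]$ and have total mean at most $\bar\psi$. With $y=Cb+\sqrt M\,\bar\psi$, Chernoff's bound gives

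$$\Pr\Big\{\sum_i\psi(X_i)\wedge b\ge y\Big\}\le(e\bar\psi/y)^{y/b}\le(e/\sqrt M)^C.$$

Take the union over $\psi$ in a net on the array, and over the positive values $b$ of $\psi$ on the array. For a large constant $C$, the choice $b=\max_i\psi(X_i)$ shows that w.h.p., for all $\psi$,

$$\sum_i\psi(X_i)\le C\max_i\psi(X_i)+\sqrt M\,\bar\psi+N^{-D}.$$

Now average over the ghost sample. We have $E'\sqrt M\,\bar\psi\le M^{-1/2}\sum_i\psi(X_i)+\sqrt M\,NP\psi$. The first term is absorbed by the left side, and (3.1) follows.

*Proof of (3.1) for general $k$.* First restrict the sum to $B_1\times\dots\times B_k$, where the $B_j\subset[n]$ are disjoint. Condition on the variables indexed by $B_2,\dots,B_k$. Apply the case $k=1$ to the tame class of functions $x\mapsto\sum_{i_2,\dots,i_k}\psi(x,X_{i_2},\dots,X_{i_k})$. This bounds the restricted sum by

$$C\max_{i_1\in B_1}\sum_{i_2,\dots,i_k}\psi(X_{\mathbf i})+N^{1+\varepsilon}\sum_{i_2,\dots,i_k}P_{\{2,\dots,k\}}\psi(X_{i_2},\dots,X_{i_k})+N^{-D}.$$

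Apply the induction hypothesis to $P_{\{2,\dots,k\}}\psi$, and to $\psi(X_{i_1},\cdot)$ conditionally on $X_{i_1}$. The term with $R=[k]$ receives a constant factor, and every other term a factor at most $CN^{k\varepsilon}$. This proves (3.1) for the restricted sum.

Finally, assign each index to one of $B_1,\dots,B_k$ independently and uniformly. Each $\mathbf i\in I_n^k$ lies in the product with probability $k^{-k}$. The averaging principle gives (3.1).

*Proof of (3.2).* Let $(X_i')$ be an independent copy of the sample, and put

$$\Delta_{\mathbf i}\psi=(\delta_{X_{i_1}}-\delta_{X'_{i_1}})\times\dots\times(\delta_{X_{i_k}}-\delta_{X'_{i_k}})\psi.$$

Then $E'\Delta_{\mathbf i}\psi=\pi\psi(X_{\mathbf i})$. Exchange $X_i$ and $X_i'$ according to independent random signs $\epsilon_i$. This preserves the joint law and multiplies $\Delta_{\mathbf i}\psi$ by $\epsilon_{i_1}\cdots\epsilon_{i_k}$.

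Bonami's inequality (de la Peña and Giné (1999), Section 3.2) states that, for real $a_{\mathbf i}$ and each $s\ge2$,

$$\Big(E\Big|\sum_{\mathbf i\in I_n^k}\epsilon_{i_1}\cdots\epsilon_{i_k}a_{\mathbf i}\Big|^s\Big)^{1/s}\le C(s,k)\Big(\sum_{\mathbf i}a_{\mathbf i}^2\Big)^{1/2}.$$

Use Markov's inequality with a large fixed $s$, and a net on the $k$-tuples from the two samples. It follows that w.h.p., for all $\psi$,

$$\Big|\sum_{\mathbf i}\Delta_{\mathbf i}\psi\Big|\le N^\varepsilon\Big(\sum_{\mathbf i}(\Delta_{\mathbf i}\psi)^2\Big)^{1/2}+N^{-D}.$$

Average over $(X_i')$, using Jensen's inequality and

$$E'\sum_{\mathbf i}(\Delta_{\mathbf i}\psi)^2\le2^k\sum_{R\subset[k]}N^{k-|R|}\sum_{\mathbf j\in I_n^{|R|}}P_R(\psi^2)(X_{\mathbf j}).$$

Applying (3.1) to each class $\{P_R(\psi^2)\}$, $R\ne\emptyset$, gives (3.2). q.e.d.
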